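# What Summing Costs in Distributed Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a network of $n$ sensors in which each sensor receives $d=n/s$ randomly signed readings and stores only their sum. We ask what a collector loses by querying $L$ sums instead of the $Ld$ readings behind them. For flat bases such as the Fourier basis, and for every $d$, we show that summing adds to a bounded expected restricted isometry constant only a term of the order incurred by $L$ dense Gaussian projections. For an arbitrary orthonormal basis with entries bounded by $M$, we show that
$$L=O\big(k\log(en/k)\,(1+sM^2\log n)\big)$$
sums give the restricted isometry property of order $k$. This is optimal when $k$ and $1/(kM^2)$ are polynomial in $n$. In particular, $\log n$ packets per sensor make sparse projections of Fourier-compressible data as accurate, up to a constant, as the best linear measurements.

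**General Terms:** Algorithms, Theory

**Keywords:** sparse random projections, sensor networks, refinable approximation, restricted isometry, online learning

## 1. INTRODUCTION

Suppose each sensor in a network sends its reading, with random signs, to about $d$ other sensors, and each sensor adds up what it receives. Wang, Garofalakis and Ramchandran [1] proposed this scheme so that a collector could approximate compressible data from the sums held at $L$ sensors. About $Ld$ readings went into those $L$ numbers. How much of their value survives the summation?

Two obstacles are evident. The collector has only $L$ equations, and it has heard from only about $Ld$ sensors. These are the subjects of the literature on dense projections and on random sampling, respectively [2, 4, 6–9]. A third obstacle is possible: readings that share a sum interfere, and some signal may make them interfere badly. Earlier analyses of this interference lose logarithmic factors in $L$ [10, 11].

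We make two contributions. First, we prove that there is no third obstacle for flat bases. When each sum has exactly $d$ terms, the distortion of the sums is controlled by that of the raw readings plus the usual bound for a dense Gaussian matrix. This holds for each flat basis separately and for all $d$, whether or not the distortion of the raw readings is known.

Second, we determine the trade-off between communication and querying for bases with a given peak value $M$. The price of sparsity is the factor $1+sM^2\log n$ in the number of queries. Once this factor is bounded, a single round of pre-processing serves all signals and all query sizes at the optimal rate.

Section 2 gives the model and earlier work, and Section 3 states the results. Section 4 applies them to the network, and Section 5 compares them with known bounds. The proofs are in Section 6.

## 2. PROBLEM SETUP

Throughout, $n\ge2$, $1\le k,L\le n$, and $\ell=\log(en/k)$. The letters $C,c$ denote positive constants, absolute unless stated otherwise. The queried sensors are chosen independently of the random projections.

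### 2.1 Compressible Data

The data vector is $u=\Psi\theta$, where $\Psi$ is an $n\times n$ orthogonal matrix. Put
$$M=\max_{i,j}|\Psi_{ij}|.$$
This is the peak-to-total energy ratio of [1], applied to the basis vectors rather than to one data vector. We call $\Psi$ *flat* if $nM^2=O(1)$. The real Fourier, cosine and Walsh–Hadamard bases all have $nM^2\le2$.

The data is *$p$-compressible*, for $0<p<1$, if its sorted coefficients obey $|\theta|_{(i)}\le Ri^{-1/p}$. We write $\sigma_k(\theta)=\sum_{i>k}|\theta|_{(i)}$. Let $S_k$ be the set of vectors with at most $k$ nonzero entries and Euclidean norm at most one.

### 2.2 Random Projections

Let $1\le s\le n$ and $d=n/s$. The matrix $\Phi\in\mathbb R^{L\times n}$ has independent rows, drawn in one of two ways.

- **Independent entries.** Each entry is $\pm\sqrt s$ with probability $1/(2s)$ each, and zero otherwise. This is the matrix of [1], with full independence.
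- **Fixed degree.** Here $d$ is an integer. Each row is the sum of $d$ independent vectors $\pm\sqrt s\,e_j$, with uniform sign and uniform position $j$.

In both models, row $b$ of $A=\Phi\Psi$ is a sum $a_b=x_{b1}+\dots+x_{bN}$ of independent symmetric vectors, which we call *packets*. We have $N=n$ in the first model, where a packet may be zero, and $N=d$ in the second. The packets satisfy
$$\sum_{i}\mathrm E\,x_{bi}x_{bi}^T=I,\qquad \|x_{bi}\|_\infty^2\le\rho:=sM^2. \tag{1}$$

We compare the restricted isometry constants of the sums and of the raw readings:
$$\delta_k=\max_{\theta\in S_k}\Big|\frac1L\sum_b\langle a_b,\theta\rangle^2-\|\theta\|_2^2\Big|,\qquad
\delta_k^{\rm raw}=\max_{\theta\in S_k}\Big|\frac1L\sum_{b,i}\langle x_{bi},\theta\rangle^2-\|\theta\|_2^2\Big|.$$
Write $\Delta=\mathrm E\,\delta_k$ and $\Delta_0=\mathrm E\,\delta_k^{\rm raw}$. With fixed degree, $\delta_k^{\rm raw}$ is the constant of $Ld$ independent uniform point samples.

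A dense Gaussian matrix has $\mathrm E\,\delta_k\le C(\sqrt{k\ell/L}+k\ell/L)$ [4]. We use three further facts.

**(F1)** If $\delta_{2k}<\sqrt2-1$, then for every $\theta$, a minimizer $\hat\theta$ of the $\ell_1$ norm subject to $A\hat\theta=A\theta$ satisfies $\|\hat\theta-\theta\|_2\le C\sigma_k(\theta)/\sqrt k$ [3].

**(F2)** For $k\ge2$, every $L\times n$ matrix with $\delta_k\le1/3$ has $L\ge ck\ell$ [4, Chapter 10].

**(F3)** For any $L<n$ linear measurements and any decoder, the worst-case error on $p$-compressible data is at least $c_pR\min\{1,\log(en/L)/L\}^{1/p-1/2}$ [5].

### 2.3 Sampling and Summing

For raw samples in a flat basis, bounds of Candès and Tao [2] and Rudelson and Vershynin [6] were improved to $O(k\log^2k\log n)$ by Haviv and Regev [7]. Burstein, Iosevich and Krause [8] recently obtained $O(k\ell\log 2k)$ when all entries have equal modulus. Błasiok et al. [9] had shown that the Walsh–Hadamard basis needs this many.

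The closest work on sums is by Nelson, Price and Wootters [10]. They study the fixed-degree model for flat bases, and they also separate the raw readings from the effect of the signs. Their estimate requires $d\ge\log^{6.5}n$ and gives $L=O(\delta^{-2}k\log n\log^2(k\log n))$ for distortion $\delta$. They ask how sparse the sign matrix can be while keeping few rows. Haviv and Regev ask whether summing can improve their own bound.

Bourgain, Dirksen and Nelson [11] treat sparse embeddings for general bases, with polylogarithmic losses. Sparse embeddings of optimal dimension are known for a single subspace [12, 13], whereas $S_k$ involves $\binom nk$ subspaces at once.

## 3. SUMS AND RAW READINGS

Summing can be very costly in a basis that is not flat. Take $\Psi=I$, $k\approx n^{1/3}$, $d\approx\sqrt n$ and $L\approx C\sqrt n\log n$. Every reading is sampled about $C\log n$ times, so $\delta_k^{\rm raw}$ is small, and $L$ is far larger than $k\ell$. Yet a sparse vector aligned with one row shows that $\delta_k\ge sk/L-1$ with high probability, and this tends to infinity. Any bound on the cost must therefore involve the basis.

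### 3.1 Main Results

The sums and the raw readings differ only in products of distinct packets. Decoupling turns these into products of two independent rows, which our key lemma controls. For an $n\times n$ matrix $B$, put $\|B\|_{(k)}=\max_{\theta,\theta'\in S_k}\theta^TB\theta'$.

**LEMMA 1.** *Let $A,A'$ be $L\times n$ matrices whose rows are sums of $N$ packets. Suppose all the packets are independent copies of a symmetric vector $x$ with*
$$\mathrm E\,xx^T=I/N,\qquad\|x\|_\infty^2\le\rho,\qquad\|x\|_2\le n^2/N. \tag{2}$$
*Let $\kappa=\min\{N\rho,\ 2+10\rho\log n\}$. Then*
$$\mathrm E\|A^TA'\|_{(k)}\le C\sqrt{\kappa k\ell\,\Big(L+\mathrm E\max_{\theta\in S_k}\|A\theta\|_2^2\Big)}.$$

The idea is to let two online learners try to predict the large products $\langle a_b,\theta\rangle\langle a_b',\theta'\rangle$. Each learner reads a row one packet at a time, so its forecast is a martingale and is rarely large. A large product is therefore either a rare event or a forecasting mistake. Mistakes are limited because each one lowers a potential.

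The split into small and large products goes back to Kahn and Szemerédi [15], and counting a learner's mistakes is the sample compression idea of [16]. Paying for all amplitude levels from one entropy potential, largest level first, is taken from [8]. The new ingredients are the packet-by-packet forecasts and a count of mistakes weighted by the forecasts themselves. Together they remove the logarithmic loss.

**THEOREM 1.** *In the fixed-degree model, let $h=\min\{nM^2,\ 1+sM^2\log n\}\,k\ell/L$. Then*
$$\Delta_0\ \le\ \Delta\ \le\ \Delta_0+C\Big(\sqrt{(1+\Delta_0)h}+h\Big).$$

For a flat basis, $h=O(k\ell/L)$ for every $d$. The added term is then the Gaussian bound, as long as $\Delta_0=O(1)$.

To get explicit bounds we need an estimate for $\Delta_0$. The next lemma adapts the theorem and method of [8], where this dependence on $\delta$ is announced in a remark. We prove it because we need arbitrary $M$ and repeated samples.

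**LEMMA 2.** *Suppose the $LN$ packets are independent and satisfy (1), and let $0<\delta\le1$. If $L\ge C\delta^{-2}\rho k\ell\log(2/\delta)\log(2LN+1)$, then $\Delta_0\le\delta$.*

**THEOREM 2.** *Let $0<\delta\le1$ and $\gamma\ge2$. In either model, and for every orthonormal basis, if*
$$L\ge C\gamma^2\delta^{-2}k\ell\,\big(1+sM^2\log(2/\delta)\log n\big), \tag{3}$$
*then $\delta_k\le\delta$ with probability at least $1-(k/en)^\gamma$.*

For flat bases and fixed degree, the logarithm can be made smaller.

**COROLLARY 1.** *In the fixed-degree model, $\Delta\le\delta$ for $0<\delta\le 1$ whenever*
$$L\ge C\delta^{-2}k\ell\,\Big(1+\frac{\log(2/\delta)\log(2k\ell/\delta)}{d}\Big),$$
*where $C$ depends only on $nM^2$.*

The matching lower bound follows from [9].

**THEOREM 3.** *Let $k\le n'\le n$ be powers of two, with $n'$ sufficiently large and $\min\{k,n'/k\}\ge(\log_2n')^{12}$. Let $\Psi$ be block diagonal with Walsh–Hadamard blocks of order $n'$, so that $M^2=1/n'$. In either model, if $\delta_k\le1/3$ with probability at least $1/2$, then*
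$$L\ge c\big(k\ell+sM^2k\log k\log(n'/k)\big).$$

At fixed distortion, this matches Theorem 2 for every $s$ when $k$ and $n'/k$ are at least a fixed positive power of $n$. For $n'=n$ it matches Corollary 1 throughout the stated range.

## 4. DISTRIBUTED ALGORITHM

The sensors follow the protocols of [1]. The push protocol produces independent entries, and the pull protocol produces fixed degree if each sensor makes exactly $d$ random requests. Only the decoder changes.

**Collector:**

- Query sensors in any order fixed in advance, and stop at any time.
- Keep the first $L$ sums, where $L$ is the largest available power of two.
- Return a vector $\hat u$ that agrees with these sums and minimizes $\|\Psi^T\hat u\|_1$.

**COROLLARY 2.** *Suppose $sM^2\log n\le B$, and let $\gamma\ge2$. There is $c=c(B,\gamma)>0$ such that the following holds with probability at least $1-2e^{-\gamma}$. For every $u$ and every power of two $L\le n$ with $k=\lfloor cL/\log(en/L)\rfloor\ge1$,*
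$$\|u-\hat u\|_2\le C\sigma_k(\theta)/\sqrt k.$$
*For $p$-compressible data this is at most $C(p,B,\gamma)\,R\,(\log(en/L)/L)^{1/p-1/2}$.*

By (F3), this order is optimal among all linear measurements. For the Fourier basis, the hypothesis holds with $d=\lceil\log n\rceil$, the communication level suggested in [1].

### 4.1 Trading Communication for Queries

In the bound (3), doubling the number of packets roughly halves the number of queries until $d$ reaches $nM^2\log n$. Beyond that point, (F2) shows that more communication saves at most a constant factor.

For an individual flat basis, Theorem 1 says more. Let $k\ge2$ and $\delta,\epsilon\le1/3$. Let $m(\delta)$ be the least number of uniform point samples for which $\Delta_0\le\delta$. By Jensen's inequality, $\Delta_0$ does not increase with the number of samples. With fixed degree we obtain:

- $\Delta\le\delta$ requires $L\ge\max\{m(\delta)/d,\ ck\ell\}$.
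- $\Delta\le\delta+\epsilon$ holds once $L\ge\max\{m(\delta)/d,\ C\epsilon^{-2}k\ell\}$.

So the sampling complexity of a flat basis determines its whole trade-off curve.

## 5. COMPARISONS

The table lists sufficient numbers of rows at fixed distortion, omitting constants.

| Source | Basis | Row weight $d$ | Rows $L$ |
|---|---|---|---|
| Dense projections [4] | any | $n$ | $k\ell$ |
| Nelson, Price, Wootters [10] | flat | $\ge\log^{6.5}n$ | $k\log n\log^2(k\log n)$ |
| Haviv, Regev [7] | flat | $1$ | $k\log^2k\log n$ |
| Burstein, Iosevich, Krause [8] | equal modulus | $1$ | $k\ell\log 2k$ |
| Corollary 1 | flat | any | $k\ell\,(1+\log(2k\ell)/d)$ |
| Theorem 2 | any | any | $k\ell\,(1+sM^2\log n)$ |

In the range of Theorem 3, row weight of order $\log k$ is necessary and sufficient to reach the optimal number of rows for all flat bases. This answers the questions of [10] and [7] recalled in Section 2.3.

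The bound in [1] is $O((1+sM_u^2)k^2\log n)$ at fixed accuracy, where $M_u=\|u\|_\infty/\|u\|_2$. It concerns one data vector, measures the tail in $\ell_2$, and needs only four-wise independence. It also covers flat data in a wavelet basis, where our $M$ is large. Our bounds are linear in $k$ and hold for all data at once, but neither result contains the other.

## 6. PROOFS

We first construct the learner. It is the exponentiated gradient algorithm [17] with a projection step.

Let $P$ be the set of probability vectors $\pi$ on $\{1,\dots,n\}\times\{+,-\}$ with $\|\pi\|_2\le2/\sqrt k$. It contains the uniform vector $\pi_0$. Put
$$v(\pi)_\nu=\sqrt k\,(\pi_{\nu,+}-\pi_{\nu,-}),\qquad\bar\pi_\nu=\pi_{\nu,+}+\pi_{\nu,-}.$$
Then $\|v(\pi)\|_2\le2$ on $P$.

A *state* is an element of $P$ with full support. Given a state $\pi$ and $x\in\mathbb R^n$, let $\tilde\pi$ be the probability vector proportional to $\pi_{\nu,\pm}e^{\pm x_\nu/\sqrt k}$. Let $U(\pi,x)$ minimize the relative entropy $\mathrm{KL}(\cdot\|\tilde\pi)$ over $P$. The Pythagorean inequality [18] gives
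$$\mathrm{KL}(q\|U(\pi,x))\le\mathrm{KL}(q\|\tilde\pi)\quad\text{for all }q\in P. \tag{4}$$
Taking $q=\pi_0$ shows that $U(\pi,x)$ is again a state.

**LEMMA 3.** *For each $\theta\in S_k$ there is a function $F_\theta\ge0$ on states with $F_\theta(\pi_0)\le k\log(8n/k)$ and*
$$F_\theta(U(\pi,x))\le F_\theta(\pi)-\langle x,\theta-v(\pi)\rangle+\|x\|_\infty^2.$$
*If $\|x\|_\infty\le\sqrt k$, the last term may be replaced by $\sum_\nu\bar\pi_\nu x_\nu^2$.*

PROOF **Lemma 3.** Since $\|\theta\|_1\le\sqrt k$, the formula
$$q_{\nu,\pm}=\frac{\max\{\pm\theta_\nu,0\}}{\sqrt k}+\frac{1-\|\theta\|_1/\sqrt k}{2n}$$
defines a probability vector. It has $v(q)=\theta$ and $\|q\|_2\le k^{-1/2}+(2n)^{-1/2}$, so $q\in P$. Set $F_\theta(\pi)=k\,\mathrm{KL}(q\|\pi)$. Jensen's inequality gives $\mathrm{KL}(q\|\pi_0)\le\log(2n\|q\|_2^2)\le\log(8n/k)$. Moreover,
$$k\,\mathrm{KL}(q\|\tilde\pi)=F_\theta(\pi)-\langle x,\theta\rangle+k\log\sum_{\nu,\pm}\pi_{\nu,\pm}e^{\pm x_\nu/\sqrt k}.$$
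By Hoeffding's lemma, the last term is at most $\langle x,v(\pi)\rangle+\|x\|_\infty^2/2$. If $\|x\|_\infty\le\sqrt k$, we may instead use $e^t\le1+t+t^2$ for $|t|\le1$, which bounds it by $\langle x,v(\pi)\rangle+\sum_\nu\bar\pi_\nu x_\nu^2$. Now apply (4). □

Let $a=x_1+\dots+x_N$ be a row as in Lemma 1. A *trial* on $a$, from state $\pi^0$ and with step $\eta\in\mathbb R$, computes
$$\pi^i=U(\pi^{i-1},\eta x_i)\quad(1\le i\le N),\qquad\hat y=\sum_i\langle x_i,v(\pi^{i-1})\rangle.$$
We call $\hat y$ the *forecast*. A trial does not involve $\theta$.

**LEMMA 4.** *Fix $\pi^0$, an integer $j\ge1$, and $\eta=\pm2^j/(4\kappa)$. Then $\mathrm E\,\hat y^2\le4$. There is also an exceptional event of probability at most $n^{-9}$, not depending on $\theta$, outside which the following holds. If $\theta\in S_k$ and $y=\langle a,\theta\rangle$ satisfy $|y|\ge2^j$, $\eta y>0$ and $|\hat y|<|y|/2$, then*
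$$F_\theta(\pi^0)-F_\theta(\pi^N)\ge\frac{2^j|y|}{16\kappa}.$$

PROOF **Lemma 4.** The terms of $\hat y$ are martingale differences with conditional variance at most $4/N$. Hence $\mathrm E\,\hat y^2\le4$.

For the second claim it is enough to show
$$F_\theta(\pi^0)-F_\theta(\pi^N)\ge\eta(y-\hat y)-\eta^2\kappa, \tag{5}$$
since the right side is at least $2^j|y|/(8\kappa)-4^j/(16\kappa)$. If $\kappa=N\rho$, summing Lemma 3 over the packets gives (5), with no exceptional event.

Otherwise $\kappa=2+10\rho\log n$. Let $V=\sum_i\sum_\nu\bar\pi^{i-1}_\nu x_{i\nu}^2$. Call the trial exceptional if $V>\kappa$ or $\|a\|_\infty>4\kappa/\sqrt\rho$.

The $i$th term of $V$ lies in $[0,\rho]$ and has conditional mean $1/N$. Since $e^t\le1+2t$ on $[0,1]$, we get $\mathrm E\,e^{V/\rho}\le e^{2/\rho}$. Similarly, $e^t\le 1+t+t^2$ on $[-1,1]$ gives $\mathrm E\,e^{\pm a_\nu/\sqrt\rho}\le e^{1/\rho}$. By Markov's inequality, the exceptional probability is at most $n^{-10}+2n\cdot n^{-40}\le n^{-9}$.

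Outside this event, $2^j\le|y|\le\sqrt k\,\|a\|_\infty\le4\kappa\sqrt{k/\rho}$. Thus $\|\eta x_i\|_\infty\le\sqrt k$ for all $i$. The second form of Lemma 3 and $V\le\kappa$ now give (5). □

PROOF **Lemma 1.** Note that $\kappa\ge1$ by (2). Let $\mathcal N\subset S_k$ contain a $1/4$-net of the unit sphere on each support of size $k$, with $|\mathcal N|\le(9en/k)^k$. Then $\|B\|_{(k)}\le2\max_{\theta,\theta'\in\mathcal N}\theta^TB\theta'$ for every $B$.

Fix $T>0$. For a pair $\theta,\theta'\in\mathcal N$, write $y_b=\langle a_b,\theta\rangle$ and $y_b'=\langle a_b',\theta'\rangle$. We must bound $\sum_by_by_b'$. Call the index $b$

- *light* if $|y_by_b'|<4T$;
- *lopsided* if it is not light and $\max\{|y_b|,|y_b'|\}\ge T\min\{|y_b|,|y_b'|\}$;
- *heavy* otherwise.

*Light and lopsided indices.* The variables $X_b=y_by_b'\mathbf 1\{b\text{ is light}\}$ are independent and symmetric, with $|X_b|\le4T$ and $\mathrm EX_b^2\le1$. Hence $\mathrm E\,e^{X_b/4T}\le e^{1/(16T^2)}$, and
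$$\mathrm E\max_{\theta,\theta'}\sum_bX_b\le8T\log|\mathcal N|+\frac L{4T}. \tag{6}$$
A lopsided index has $|y_by_b'|\le(y_b^2+y_b'^2)/T$. Therefore
$$\mathrm E\max_{\theta,\theta'}\sum_{b\text{ lopsided}}|y_by_b'|\le\frac2T\,\mathrm E\max_{\theta\in S_k}\|A\theta\|_2^2. \tag{7}$$

A heavy index has a *level* $j\ge1$, defined by $4^jT\le|y_by_b'|<4^{j+1}T$. Since it is not lopsided, both $|y_b|$ and $|y_b'|$ exceed $2^j$. In particular $2^j\le n^2$, by (2).

*Labelings.* A *label* consists of a level $j\ge 1$ with $2^j\le n^2$, two signs and two bits. A *labeling* assigns labels to some of the indices $b$. It determines the following procedure, which does not involve $\theta$ or $\theta'$.

Start two learners at $\pi_0$. Visit the labeled indices in order of decreasing level, breaking ties by index. At an index $b$ of level $j$, the first learner makes a trial on $a_b$ and the second on $a_b'$. The steps are $\pm2^j/(4\kappa)$, with the signs in the label. Each learner moves to the final state of its trial if its bit is one, and otherwise keeps its earlier state. Give $b$ the score
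$$G_b=\frac{16(1+\hat y_b^2)(1+\hat y_b'^2)}{T^28^j}+2^j\,\mathbf 1\{\text{either trial is exceptional}\}.$$

For a fixed labeling, the packets of $a_b$ and $a_b'$ are independent of each other and of those visited earlier. By Lemma 4 and $16^j\le n^8$, the conditional mean of $G_b$ given the earlier packets is at most $8^{-j}(400/T^2+2/n)$.

Let $W_j$ be the sum of $\prod_{b\text{ labeled}}G_b$ over all labelings that use only levels at least $j$. The empty labeling contributes one, so $Z_j=\log_2W_j$ is nonnegative. There are 16 labels at each level, so
$$\mathrm EW_j\le\Big(1+16\sum_{i\ge j}8^{-i}\big(400/T^2+2/n\big)\Big)^L.$$
Jensen's inequality and $L\le n$ give
$$\mathrm EZ_j\le C\,8^{-j}(L/T^2+1). \tag{8}$$

*The labeling of a pair.* Fix the packets and a pair $\theta,\theta'$. Label exactly the heavy indices, using their levels and the signs of $y_b$ and $y_b'$. Choose the bits as the procedure runs. Say that $y_b$ is *missed* if neither trial at $b$ is exceptional and $|\hat y_b|<|y_b|/2$, and likewise for $y_b'$. Set a bit to one exactly when the corresponding value is missed.

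Below, sums over missed values $y$ include both learners, and $j(y)$ is the level of the index. The potentials $F_\theta$ and $F_{\theta'}$ change only at misses. Lemmas 3 and 4 therefore give
$$\sum_{y\text{ missed}}2^{j(y)}|y|\le32\kappa k\log(8n/k). \tag{9}$$

At each heavy index $b$ of level $j$, we claim that
$$\log_2G_b\ge j-2\sum_{y\text{ missed at }b}\log_2|y|. \tag{10}$$
This is immediate if a trial is exceptional. Otherwise, $1+\hat y^2\ge y^2/4$ for a value that is not missed, and $1+\hat y^2\ge(y^2/4)\,y^{-2}$ for one that is. Together with $(y_by_b')^2\ge16^jT^2$, these inequalities give (10).

*Counting heavy indices.* Let $H_j$ be the number of heavy indices of level at least $j$. These indices are visited first, so deleting the other labels does not change their scores. The product of their scores is thus one of the terms of $W_j$. By (10),
$$jH_j\le Z_j+2\sum_{y\text{ missed},\ j(y)\ge j}\log_2|y|.$$

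Multiply by $4^j/j$ and sum over $j$. Consecutive weights have ratio at least two, so $\sum_{j\le J}4^j/j\le2\cdot4^J/J$. Also, if $|y|=2^Jt$ with $t\ge1$, then $(\log_2|y|)/J\le1+\log_2t\le2t$. Hence
$$\sum_j4^jH_j\le\sum_j4^jZ_j+8\sum_{y\text{ missed}}2^{j(y)}|y|.$$

The heavy indices contribute at most $4T\sum_j4^jH_j$. The variables $Z_j$ do not depend on the pair, so (8) and (9) yield
$$\mathrm E\max_{\theta,\theta'}\sum_{b\text{ heavy}}|y_by_b'|\le C\big(L/T+T\kappa k\ell\big).$$
Adding (6) and (7), we find
$$\mathrm E\|A^TA'\|_{(k)}\le CT\kappa k\ell+\frac CT\Big(L+\mathrm E\max_{\theta\in S_k}\|A\theta\|_2^2\Big).$$
Choose $T$ to make the two terms equal. □

PROOF **Theorem 1.** Multiplying the packets by independent signs preserves their law. The average of $\langle a_b,\theta\rangle^2$ over these signs is $\sum_i\langle x_{bi},\theta\rangle^2$. Jensen's inequality gives $\Delta_0\le\Delta$.

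Let $D=\sum_b\sum_{i\ne i'}x_{bi}x_{bi'}^T$, so that $\delta_k\le\delta_k^{\rm raw}+\|D\|_{(k)}/L$. We decouple in the standard way. For a uniformly random set $J\subseteq\{1,\dots,N\}$,
$$D=4\,\mathrm E_J\sum_b\Big(\sum_{i\in J}x_{bi}\Big)\Big(\sum_{i\notin J}x_{bi}\Big)^T.$$
For fixed $J$, replacing the packets in the second factor by those of an independent copy $A'$ preserves the law of the sum. The result is the conditional expectation of $A^TA'$ given the packets that appear in it. Thus
$$\Delta\le\Delta_0+\frac4L\,\mathrm E\|A^TA'\|_{(k)}. \tag{11}$$
This inequality holds in both models.

Fixed-degree packets satisfy (2), with $N\rho=nM^2$. Since $\mathrm E\max_\theta\|A\theta\|_2^2\le L(1+\Delta)$, Lemma 1 shows that $t=\Delta-\Delta_0$ obeys $t^2\le Ch(2+\Delta_0+t)$. Solving this quadratic inequality proves the theorem.

The same proof applies to any identically distributed packets satisfying the hypotheses of Lemma 1, with $h=\kappa k\ell/L$. □

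PROOF **Lemma 2.** Condition on the packets and list them as $x_1,\dots,x_m$, where $m=LN$. For $\theta\in S_k$ put $f_i=\langle x_i,\theta\rangle$, and let $Q=\max_\theta\sum_if_i^2$. Put $r_j=2^{-j}\sqrt{\rho k}$, so that $|f_i|\le r_0$. Fix $\epsilon=\delta/64$.

Run one learner from $\pi_0$ through stages $j=1,2,\dots$. In stage $j$, as long as some $i$ has $|f_i-\langle x_i,v(\pi)\rangle|>r_j$, replace $\pi$ by $U(\pi,\pm r_jx_i/(2\rho))$, using the sign of the error. By Lemma 3, each update lowers $F_\theta$ by at least $r_j^2/(4\rho)$. So the numbers $t_j$ of updates satisfy $\sum_jr_j^2t_j\le4\rho k\log(8n/k)$.

Record the index and sign of each update, and write a separator after each stage. The record through stage $j$ is a word of length $n_j=j+t_1+\dots+t_j$ over $2m+1$ letters. Geometric summation gives
$$\sum_jr_j^2n_j\le C\rho k\ell. \tag{12}$$

At the end of stage $j$, put $g_i^j=\max\{|\langle x_i,v(\pi)\rangle|-r_j,0\}$, and put $g_i^0=0$. Then $|f_i|-2r_j\le g_i^j\le|f_i|$. Let $\tau_i$ be the first $j$ with $g_i^j\ge r_j/\epsilon$, which is finite unless $f_i=0$. Define
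$$\xi_i^j=\big((g_i^j)^2-(g_i^{j-1})^2\big)\mathbf 1\{j\le\tau_i\}.$$
The vector $\xi^j$ is determined by the record through stage $j$. Telescoping gives
$$0\le f_i^2-\sum_j\xi_i^j\le4\epsilon f_i^2. \tag{13}$$
Furthermore, $|\xi_i^j|\le\min\{f_i^2,8|f_i|r_j\}$, and $j\le\tau_i$ implies $r_j\ge\epsilon|f_i|/6$. Treating $r_j\ge|f_i|$ and $r_j<|f_i|$ separately, we obtain
$$\sum_j\|\xi^j\|_2^2/r_j^2\le CQ\log(2/\epsilon). \tag{14}$$

Let $\zeta\in\{\pm1\}^m$ be uniform. Let $\Gamma$ be the least number such that every record of every length $t$, with its vector $\xi$, satisfies
$$|\langle\zeta,\xi\rangle|\le\Gamma\|\xi\|_2\sqrt{t\log(2m+1)}.$$
Hoeffding's inequality gives $P(\Gamma>\lambda)\le2\sum_{t\ge1}(2m+1)^{t(1-\lambda^2/2)}$, so $\mathrm E\,\Gamma\le C$. By (12)–(14) and the Cauchy–Schwarz inequality, for all $\theta\in S_k$,
$$\Big|\sum_i\zeta_if_i^2\Big|\le4\epsilon Q+C\Gamma\sqrt{Q\rho k\ell\log(2/\epsilon)\log(2m+1)}.$$

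By symmetrization, $L\Delta_0$ is at most twice the expectation of the right side. Also $\mathrm EQ\le L(1+\Delta_0)$. With a large enough constant in the hypothesis, we get $\Delta_0\le(\delta/4)(1+\Delta_0)$, and hence $\Delta_0\le\delta$. □

PROOF **Theorem 2.** Put $K=1+\rho\log n$. Under (3), we have $\gamma^2Kk\ell\le c\delta^2L$, where $c$ can be made as small as we wish. Since $LN\le n^2$, Lemma 2 gives $\Delta_0\le\delta/8$.

We first show that $\Delta\le\delta/4$. For fixed degree, this follows from Theorem 1. By the last sentence of its proof, the same holds for any identically distributed symmetric packets satisfying (2) with $N\le n$.

*Independent entries.* We compare with sampling with replacement, in the manner of Hoeffding [19]. Related couplings are used for sparse embeddings in [13, 14].

Let $\tilde\phi$ be the sum of $n$ independent draws. Each draw is a uniform vector $\pm\sqrt s\,e_j$ with probability $1/s$, and zero otherwise. Let $w$ be the number of nonzero draws. Keep the first draw at each occupied position. Then add uniformly chosen unoccupied positions, with fresh values $\pm\sqrt s$, until there are $w$ positions. The resulting vector $\phi$ has the independent-entry law.

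The signs of the repeated draws are independent of $\phi$ and of the positions. By symmetry among the positions of $\phi$,
$$\mathrm E[\tilde\phi\mid\phi]=c_w\phi,$$
where $wc_w$ is the expected number of distinct positions among $w$ draws, and $c_0=1$. As $wc_w\ge w-\binom w2/n$, we have $c_w\ge1/2$.

Use this coupling independently in every row of $A$ and $A'$, obtaining matrices $\tilde A$ and $\tilde A'$. Changing the sign of a row leaves its $w$ unchanged. The contraction principle for random signs, followed by Jensen's inequality, gives
$$\mathrm E\|A^TA'\|_{(k)}\le4\,\mathrm E\Big\|\sum_bc_{w_b}c_{w_b'}a_ba_b'^T\Big\|_{(k)}\le4\,\mathrm E\|\tilde A^T\tilde A'\|_{(k)}.$$
The packets of $\tilde A$ are identically distributed and satisfy (2) with $N=n$. By the case already treated, $\mathrm E\max_\theta\|\tilde A\theta\|_2^2\le2L$. Lemma 1 and (11) now give $\Delta\le\Delta_0+C\sqrt{Kk\ell/L}\le\delta/4$.

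*Concentration.* Let $Z=L\max\{\delta_k,\delta_k^{\rm raw}\}$, so that $\mathrm EZ\le\delta L/2$. Let $Z^{bi}$ be its value after $x_{bi}$ is resampled. Put $V^+=\sum_{b,i}\mathrm E'(Z-Z^{bi})_+^2$, where $\mathrm E'$ averages over the new packet. For $q\ge2$, the moment inequality of [20, Theorem 2] gives
$$\|(Z-\mathrm EZ)_+\|_{L^q}^2\le3q\,\|V^+\|_{L^{q/2}}. \tag{15}$$

Take $\theta$ attaining $Z$. Write $z_{bi}=\langle x_{bi},\theta\rangle$, $y_b=\sum_iz_{bi}$ and $Q_b=\sum_iz_{bi}^2$. Then $z_{bi}^2\le\rho k$, and both $\sum_by_b^2$ and $\sum_bQ_b$ are at most $L+Z$. By the Cauchy–Schwarz inequality, $Q_b\le k\omega$, where $\omega=\max_{b,\nu}\sum_ix_{bi\nu}^2$.

Replacing $z_{bi}$ by $z_{bi}'$ changes each of $y_b^2$ and $Q_b$ by an amount whose square is at most $8(z_{bi}-z_{bi}')^2(y_b^2+\rho k)$. Also $\sum_i\mathrm E'(z_{bi}-z_{bi}')^2\le Q_b+1$. Therefore
$$V^+\le8\sum_b(Q_b+1)(y_b^2+\rho k)\le Ck(1+\rho+\omega)(L+Z).$$

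As in Lemma 4, $\mathrm E\exp(\sum_ix_{bi\nu}^2/\rho)\le e^{2/\rho}$. Hence $P(\omega>2+\rho(2\log n+t))\le e^{-t}$. For $q=\gamma\ell$, this gives $\|1+\rho+\omega\|_{L^q}\le C\gamma K$.

Let $Y=\|(Z-\mathrm EZ)_+\|_{L^q}$. By (15) and Hölder's inequality,
$$Y^2\le C\gamma^2Kk\ell\,(2L+Y).$$
Thus $Y\le\delta L/6$ when $c$ is small enough. Markov's inequality gives $P(Z>\delta L)\le3^{-q}\le(k/en)^\gamma$. □

PROOF **Corollary 1.** Let the constants depend on $nM^2$, and put $m=Ld$. Since $\rho=nM^2/d$, Lemma 2 gives $\Delta_0\le\delta/2$ once $m/\log(2m+1)\ge C\delta^{-2}k\ell\log(2/\delta)$. The second term of the hypothesis ensures this. The first term makes the added term in Theorem 1 at most $\delta/2$. □

PROOF **Theorem 3.** Fact (F2) gives $L\ge ck\ell$. For the other term we use [9, Theorem 3.1], which states the following in our range of $k$. Keep each row of the Walsh–Hadamard matrix of order $n'$ independently with a common probability at most $c(k/n')\log k\log(n'/k)$. Then, with probability $1-o(1)$ as $n'\to\infty$, the kept rows annihilate a nonzero $k$-sparse vector.

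With independent entries, each sensor contributes to the $L$ sums independently, with probability at most $L/s$. With fixed degree, couple the $Ld$ draws to a Poisson number of draws with mean $2Ld$. The latter include the former with probability $1-o(1)$, since $L\ge ck\to\infty$. They reach each sensor independently, with probability at most $2L/s$.

Apply the cited theorem to the first block of $\Psi$. If $2L/s\le c(k/n')\log k\log(n'/k)$, then with probability $1-o(1)$ some nonzero $k$-sparse $\theta$ has $\Psi\theta$ equal to zero at every contributing sensor. This forces $\delta_k\ge1$, contrary to the hypothesis. □

PROOF **Corollary 2.** For small $c=c(B,\gamma)$, the choice of $k$ gives $2k\le L$ and $2k\log(en/2k)\le Cc\log(1/c)L$. So (3) holds with order $2k$ and $\delta=1/3$. The failure probabilities are at most $(L/en)^\gamma$, and their sum over powers of two $L\le n$ is at most $2e^{-\gamma}$. Now apply (F1). For $p$-compressible data, use $\sigma_k(\theta)\le C_pRk^{1-1/p}$. □

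## 7. CONCLUSIONS AND FUTURE WORK

In a flat basis, sparse random projections of fixed degree are limited only by the number of sums collected and the number of readings that entered them. For general bases, sparsity costs at most a factor of order $1+sM^2\log n$ at fixed distortion, and some bases require this factor.

Several questions remain. We have not shown that the factor $\log(2/\delta)$ in (3) is needed. The proofs use full independence, and a version with short random seeds would reduce the cost of describing the rows to the collector. Finally, the results do not cover query sets chosen by an adversary who has seen the projections.
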